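# Memory Against Memory: Solving Deterministic Win–Lose Precomputation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Orton's meta-precomputation game, two players secretly memorize opening books before a match and pay for every entry. How much memory does one player need to offset a given amount of the other's? We answer this with a perfect information *splitting game*, in which each player openly divides a budget among the opponent's moves. Suppose there are no chance moves, default play is deterministic, and every game ends in a win or a loss. Then the Nash value is exactly the probability that player 1 wins the splitting game from independent, uniformly random budgets. An equilibrium is given by two lists of books which do not depend on the price of memory. With draws, chance and randomized defaults, the splitting game still bounds the value from both sides, provided that at each history the default plays only recommended moves or never plays one. We then solve two families of openings in the limit of cheap memory. In the first, the exchange rate between the two memories is an effective resistance. In the second, which is symmetric, the first mover's advantage neither vanishes nor converges.

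## 1 Introduction

Preparation for a game such as chess is a race, since a memorized line is worth little if the opponent has memorized it further. The race is run on a tree, and the two players do not face the same track. Each may choose which of their own moves to study, but must be ready for all of the other's.

Costs of memory and computation have long been studied in game theory [Neyman, 1985; Halpern and Pass, 2015]. Orton [2021] isolated the cost of preparation in his *meta-precomputation game*. He related a policy's randomness to its vulnerability, and gave polynomial time algorithms for approximate best responses and equilibria. From experiments in which one side prepares, he also suggested that preparation favors the first mover. These results do not give a formula for the value, or say how it depends on the shape of the tree.

Explicit solutions are known for simpler races. These include all-pay contests, where a strategy is a single number [Baye et al., 1996; Siegel, 2009], General Lotto games [Hart, 2008], and contests over weakest-link and best-shot networks [Kovenock and Roberson, 2018]. In bidding games [Lazarus et al., 1999; Avni et al., 2020], budgets are spent during play to buy the right to move. Games in which one side divides a resource and the other responds appear in [Spencer, 1994; Shishika et al., 2021]. We borrow the standard mixing rule of all-pay contests. Our recursion adds and merges sorted lists in the manner of minimum cost flow on series-parallel networks [Bein et al., 1985].

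Consider two chess players who both prepare. White can save memory by studying only 1.e4, but then Black can ignore every other opening. If White chooses an opening at random, Black must spread his memory over several, and Black's random replies spread White's memory in turn. There are exponentially many books, and a small one can beat a large one. It is therefore not clear that "being better prepared" can be measured on a single scale. We show that for deterministic win–lose games it can, and we compute the scale.

**Contributions:** We allow a book to choose from a menu of recommended moves; menus of size one give Orton's game with a deterministic precomputation policy. For games with no chance moves, deterministic defaults and win–lose outcomes, we find the exact value and an equilibrium, for all unbounded concave memory penalties (Theorem 1). For general utilities and linear penalties, we bound the value from both sides with no dependence on the length or branching of the game (Theorem 2). This needs a condition on the default policies, which we show cannot be dropped. Finally, we compute the exchange rate and the first mover's advantage in two families of openings (Theorems 3 and 4). Proofs are in the technical appendix.

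## 2 Definitions

### 2.1 Background

A game is a finite tree of **histories** $H$, with **terminal histories** $Z$ and a **utility** $u:Z\to[0,1]$ for player 1. Player 2 receives $1-u$. A non-terminal history $h$ has a set of moves $A(h)$ and an owner $P(h)\in\{1,2,c\}$, where $c$ is chance. Move $a$ leads to the history $ha$, and $g\le h$ means that $g$ is a prefix of $h$. Chance moves have fixed positive probabilities. We write $\mathbb N=\{0,1,\dots\}$ and $x_+=\max(x,0)$.

Player $i$ has a **default policy** $\sigma_i$, which describes their unprepared play. Each history owned by a player also has a **menu** $M(h)\subseteq A(h)$, which we think of as the moves recommended by a strong engine.

### 2.2 Books and the Meta-Game

**Definition 1.** A **book** for player $i$ is a map $X$ with $X(h)\in M(h)$, defined on a set of histories owned by $i$. This set is prefix closed: if it contains $h$, it contains every $g\le h$ owned by $i$. Its size is $|X|$. The player plays $X(h)$ where it is defined, and follows $\sigma_i$ elsewhere. The empty book is $\emptyset$.

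**Definition 2.** (The meta-precomputation game, after Orton.) The players simultaneously choose books $X$ and $Y$. Let $u(X,Y)$ be the expected utility of the resulting play. Player 1 receives
$$\tilde u(X,Y)=u(X,Y)-c_1(|X|)+c_2(|Y|),$$
and player 2 receives $1-\tilde u(X,Y)$. The value of this game in mixed strategies is $v_{Nash}$.

Unless stated otherwise the penalties are linear, $c_i(m)=\lambda_i m$ with $\lambda_i>0$, and we put $N_i=\lfloor 1/\lambda_i\rfloor$.

**Definition 3.** An instance is **decisive** if it has no chance moves, both defaults are deterministic, and $u$ takes values in $\{0,1\}$. It is **aligned** if, at every history $h$ owned by a player $i$, the support of $\sigma_i(h)$ is either contained in $M(h)$ or disjoint from it.

### 2.3 The Splitting Game

We will compare the meta-game with a game in which nothing is hidden.

**Definition 4.** In the **splitting game**, players 1 and 2 hold public budgets $m,n\in\mathbb N$. At a history $h$ owned by a player, the *other* player first divides their budget into integer shares, one for each move in $A(h)$. The owner then takes one of two options:

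1. Pay one unit, if they have one, and play a move from $M(h)$.
2. Give up their whole budget and play a move drawn from their default policy.

The other player keeps only the share of the move that was played. At a chance history, player 1 splits, then player 2 splits, and each keeps the share of the move drawn. The payoff is $u$, and unspent budget is worthless. We write $W_h(m,n)$ for the minimax value from $h$, and drop the subscript at the root.

By backward induction, $W_h$ is nondecreasing in $m$ and nonincreasing in $n$.

### 2.4 Examples

**Example 1.** (Deterministic engines.) If $M(h)$ contains only the move of a deterministic engine $\sigma_{pre}$, then Definition 2 is Orton's game. With deterministic defaults it is aligned. Chess is then decisive if draws are scored as wins for Black. The default may agree with $\sigma_{pre}$, so a player need not be able to tell whether the opponent is still in book.

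**Example 2.** (A visible clock.) Suppose histories record whether each move was played instantly, and only book moves are instant. Then book moves and default moves are distinct, and the instance is aligned for any defaults. Here a randomized $\sigma_{pre}$ can be modeled by one menu move followed by a chance move.

**Example 3.** (Candidate moves.) If $M(h)$ consists of an engine's top few moves and the default randomizes among them, the instance is aligned.

## 3 How Much Memory Offsets The Opponent's?

Throughout this section the instance is decisive, so $W_h\in\{0,1\}$. Define the budget which each player needs against a given budget of the other:
$$\alpha_h(n)=\min\{m:W_h(m,n)=1\},\qquad \beta_h(m)=\min\{n:W_h(m,n)=0\}.$$
The minimum of an empty set is $\infty$. By monotonicity,
$$W_h(m,n)=1\iff m\ge\alpha_h(n)\iff n<\beta_h(m).\tag{1}$$
So $\alpha_h$ and $\beta_h$ describe the same staircase in the plane, read along different axes. The player who splits must cover every option of the player who moves. The staircases of the children are therefore added along one axis or the other, according to whose turn it is.

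**Lemma 1.** *Let $d$ be the default move at $h$. If $P(h)=2$, then $\alpha_h(0)=\alpha_{hd}(0)$, and for $n\ge1$,*
$$\alpha_h(n)=\sum_{a\in M(h)}\alpha_{ha}(n-1)+\begin{cases}\alpha_{hd}(0)&\text{if }d\notin M(h),\\0&\text{otherwise.}\end{cases}$$
*If $P(h)=1$, the same equations hold with $\beta$ in place of $\alpha$.*

This can be seen as a two-sided form of the recursion for proof numbers [Allis et al., 1994].

A winning strategy in the splitting game is not a book, because it reacts to the opponent's shares. The key step is that randomization can replace this information without loss. Say that $Y$ **beats** $X$ if $u(X,Y)=0$, and that $X$ beats $Y$ otherwise.

**Lemma 2.** *In a decisive instance, player 1 has books $X_n$, one for each $n$ with $\alpha(n)<\infty$, such that:*

1. *$|X_n|\le\alpha(n)$.*
2. *Every book $Y$ of player 2 beats $X_n$ for at most $|Y|$ indices $n$.*

*Player 2 has books $Y_m$ with the same properties for $\beta$.*

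We call these lists **ladders**. They may contain repetitions. The second property says that, however a book is designed, each of its entries refutes at most one rung. A player who uses each rung with probability at most the opponent's price per entry therefore makes refuting rungs unprofitable. When both players do this, their guarantees meet exactly.

**Theorem 1.** *Consider a decisive instance. Let each penalty $c_i:\mathbb N\to[0,\infty)$ be increasing, concave and unbounded, with $c_i(0)=0$ and $c_i(\infty):=\infty$. Let $B_1,B_2$ be independent budgets with $\Pr[B_i\ge m]=(1-c_i(m))_+$. Then*
$$v_{Nash}=\Pr[\,W(B_1,B_2)=1\,]=\mathbb E\big[(1-c_1(\alpha(B_2)))_+\big].$$
*It is optimal for player 1 to draw $n$ from the law of $B_2$, play $X_n$ if $c_1(\alpha(n))<1$, and play the empty book otherwise. The symmetric rule is optimal for player 2.*

For linear penalties, $B_i=\lfloor U_i/\lambda_i\rfloor$ with $U_i$ uniform on $[0,1]$. The value is then an area: it is the fraction of the rectangle $[0,1/\lambda_1]\times[0,1/\lambda_2]$ on player 1's side of the staircase. One staircase and one pair of ladders solve the meta-game at every pair of prices.

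The ladders also say something about hard memory limits. If $W(m,n)=1$, a uniform choice among $X_0,\dots,X_n$ never uses more than $m$ entries. It beats any book $Y$ with probability at least $1-|Y|/(n+1)$.

## 4 Draws, Chance And Randomized Defaults

The identity $v_{Nash}=\mathbb E[W(B_1,B_2)]$ does not survive draws. Suppose player 1 has a single decision, where the menu move draws and the default loses. For $\lambda_1<1/2$, the two sides are $1/2-\lambda_1$ and $(1-\lambda_1)/2$.

The splitting game nevertheless controls the value, for two reasons. First, the parts of optimal books can be recombined into further optimal books, and no optimal book has more than $N_i$ entries. A budget of $N_i$ is therefore enough to imitate an entire mixed equilibrium strategy in the open. Second, a line which is reached with probability $p$ costs the opponent $1/p$ times as much per entry, relative to its stakes. Averaged over the lines, every split then costs the same.

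**Theorem 2.** *For every aligned instance with linear penalties,*
$$\max_{m\in\mathbb N}\{W(m,N_2)-\lambda_1m\}\ \le\ v_{Nash}\ \le\ \min_{n\in\mathbb N}\{W(N_1,n)+\lambda_2n\}.$$
*In particular, for every $\epsilon>0$,*
$$W(\lfloor\epsilon N_1\rfloor,N_2)-\epsilon\ \le\ v_{Nash}\ \le\ W(N_1,\lfloor\epsilon N_2\rfloor)+\epsilon.$$

Thus secret preparation and open splitting agree up to $\epsilon$ in value and a factor of about $1/\epsilon$ in memory, however large the game is. Without alignment, bluffing can be worth a constant.

**Example 4.** At the root, player 1 has menu $\{a\}$ and a default which is uniform on $\{a,d\}$. Move $d$ wins. After $a$, player 2's default draws. Player 2's menu move instead leads to a position where player 1's menu move wins and player 1's default loses.

By placing one unit on $a$, player 2 ensures $W(m,1)\le1/2$ for all $m$. In the meta-game, let player 1 use the two-entry book with probability $1/3$, and the empty book otherwise. This scores $2/3$ against both books of player 2. Hence $v_{Nash}\ge\frac23(1-\lambda_1)$, which exceeds $W(N_1,1)+\lambda_2$ when the prices are small.

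## 5 Two Families Of Openings

We now evaluate Theorem 1 in two decisive families. The values below include the memory penalties.

### 5.1 The Exchange Rate Is a Resistance

A **main line with costs** $(r_1,r_2)$, for positive integers $r_i$, consists of rounds in which player 1 and then player 2 moves. Each has one menu move, which continues the line, and a different default move. After the opponent's default move, player $i$ needs exactly $r_i-1$ further entries to win.

An **opening tree** is a finite tree of menu moves with a main line attached to each leaf. At its internal histories, the default is off the menu and loses at once. Turn this tree into an electrical network as follows:

- A main line is a resistor of resistance $r_1/r_2$.
- The children of a history of player 1 are joined in parallel.
- The children of a history of player 2 are joined in series.

This is the usual network of an AND–OR tree, whose effective resistance also appears in quantum formula evaluation [Jeffery and Kimmel, 2017].

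**Theorem 3.** *Fix an opening tree whose network has effective resistance $R$, and let every main line last more than $1/\lambda_1$ rounds. Then*
$$v_{Nash}=\varphi\!\left(\frac{R\lambda_1}{\lambda_2}\right)+O(\lambda_1),\qquad \varphi(x)=\begin{cases}1-x/2&x\le1,\\ 1/(2x)&x\ge1.\end{cases}$$
*The implied constant depends only on the opening tree and the costs of its main lines.*

In the limit the race is even when $1/\lambda_1=R/\lambda_2$, so one entry of player 2 offsets $R$ entries of player 1. The function $\varphi$ is the familiar General Lotto value [Hart, 2008]. A single main line is an instance of Orton's original game, with $R=r_1/r_2$.

For example, let White have two first moves, to which Black has two and three replies respectively. Let each reply start a main line with costs $(1,1)$, and let the prices be equal and small. With only the first move on White's menu, $R=2$ and White's value tends to $1/4$. The second move is worse in isolation, but adding it gives $R=6/5$ and raises the limit to $5/12$.

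### 5.2 The Advantage of Moving First

In the **uniform $b$-ary opening**, the players alternate, starting with player 1. Every history has $b$ menu moves, and the default is a further move which loses at once. The players differ only in who starts. Put $K_0=0$ and $K_d=b+b^2+\dots+b^d$.

**Theorem 4.** *Let $b\ge2$ and $\lambda_1=\lambda_2=\lambda\le1/b$, and let the uniform $b$-ary opening last more than $1/\lambda$ rounds. Write $1/\lambda=tK_d$, where $K_d\le1/\lambda<K_{d+1}$. Then*
$$\left|v_{Nash}-\left(1-\frac1t+\frac{b}{(b+1)t^2}\right)\right|\le\lambda.$$
*As $\lambda\to0$, the set of limit points of $v_{Nash}$ is the interval $\left[\frac{3b-1}{4b},\frac b{b+1}\right]$.*

For this family, the theorem confirms Orton's suggestion when both sides prepare. With two good moves in every position, White's value oscillates asymptotically between $5/8$ and $2/3$. The oscillation occurs because each extra move of depth multiplies the size of a book by about $b$.

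## 6 Conclusion

In deterministic win–lose games, the contest between two secret opening books reduces to one staircase, and the value under linear penalties is the area on one side of it. In aligned games the same construction bounds the value from both sides. We have not obtained an exact formula for games with draws, or for hard memory limits. Our proofs also use that different lines share no entries. It remains open whether ladders have an analogue for books indexed by board position, where transpositions let one entry serve many lines.

## A Technical Appendix

A *book at $h$* is a book for the subgame rooted at $h$, and $u_h$ denotes expected utility in that subgame. For a book $X$ at $h$, let $X^a$ be its restriction to the subgame at $ha$. We use two facts throughout.

- If the book's player does not own $h$, the restrictions $X^a$ can be chosen independently, and $|X|=\sum_a|X^a|$.
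- If the book's player owns $h$, then by prefix closure a nonempty book has an entry $X(h)=a$, and $|X|\ge1+|X^a|$.

In the second case, $a\cdot X'$ denotes the book of size $1+|X'|$ consisting of the entry $a$ at $h$ and the book $X'$ at $ha$.

### Proof of Lemma 1

Let $P(h)=2$. Player 1 wins with a split $(s_a)$ exactly when every option of player 2 leads to a win for player 1. The default option requires $s_d\ge\alpha_{hd}(0)$. If $n\ge1$, each $a\in M(h)$ also requires $s_a\ge\alpha_{ha}(n-1)$. When $d\in M(h)$, this requirement for $a=d$ implies the first one, since $\alpha_{hd}$ is nondecreasing. The least sufficient budget is the sum of the required shares. The case $P(h)=1$ is symmetric. ∎

### Proof of Theorem 1

Let $w_n=\Pr[B_2=n]$. These are the increments of the concave function $\min(c_2,1)$, so they are nonincreasing. Any $j$ of them therefore sum to at most
$$w_0+\dots+w_{j-1}\le c_2(j).$$

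Let $I=\{n:c_1(\alpha(n))<1\}$, and let $X$ be the random book in the statement. Fix any book $Y$. Indices outside $I$ incur no penalty and earn nonnegative utility. By Lemma 2,
$$
\begin{aligned}
\mathbb E[u(X,Y)-c_1(|X|)]
&\ge\sum_{n\in I}w_n\big(1-c_1(\alpha(n))\big)-\sum_{n\in I:\ Y\text{ beats }X_n}w_n\\
&\ge\mathbb E\big[(1-c_1(\alpha(B_2)))_+\big]-c_2(|Y|).
\end{aligned}
$$
By independence and (1), the last expectation equals
$$\Pr[B_1\ge\alpha(B_2)]=\Pr[W(B_1,B_2)=1].$$
So player 1's strategy guarantees $\mathbb E[\tilde u]\ge\Pr[W(B_1,B_2)=1]$.

Player 2's payoff is $(1-u)-c_2(|Y|)+c_1(|X|)$. The same argument shows that player 2's strategy guarantees at least $\Pr[W(B_1,B_2)=0]$. The two guarantees sum to $1$, so both strategies are optimal. ∎

### Proof of Lemma 2

By symmetry it suffices to construct player 1's ladder. We do so at every $h$ by backward induction. At a terminal history with $u=1$, take every $X_n$ to be empty. At one with $u=0$, there are no indices. Otherwise let $d$ be the default move at $h$, and let $(L_{a,k})_k$ be the ladder at $ha$.

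**Case $P(h)=2$.** For each $n$ with $\alpha_h(n)<\infty$, define $X_n$ by its restrictions:

- If $n\ge1$ and $a\in M(h)$, use $L_{a,n-1}$ at $ha$.
- If $n=0$ or $d\notin M(h)$, use $L_{d,0}$ at $hd$.
- Use the empty book at all other children.

By Lemma 1 these rungs exist, and $|X_n|\le\alpha_h(n)$.

If $Y$ is empty, play moves to $hd$. There each $X_n$ restricts to a rung of the ladder, and the empty book beats no rung. If instead $Y(h)=a$, then for $n\ge1$ the book $Y$ beats $X_n$ exactly when $Y^a$ beats $L_{a,n-1}$. Allowing for $n=0$, it beats $X_n$ for at most $1+|Y^a|\le|Y|$ indices.

**Case $P(h)=1$.** To pairs $(a,k)$ with $\alpha_{ha}(k)<\infty$ we assign a candidate book and a label:

- If $a=d$ and $\alpha_{hd}(k)=0$, the candidate is $\emptyset$ and the label is $0$.
- Otherwise, if $a\in M(h)$, the candidate is $a\cdot L_{a,k}$ and the label is $1+\alpha_{ha}(k)$.
- All other pairs are discarded.

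Each candidate has size at most its label. It plays $a$ at $h$ and then plays as $L_{a,k}$; in the first case this holds because $L_{d,k}$ is empty. So a book $Y$ beats the candidates of at most $\sum_a|Y^a|=|Y|$ pairs.

Next we count the pairs with label at most $m$. By (1), exactly $\beta_{ha}(j)$ indices $k$ have $\alpha_{ha}(k)\le j$. For $m=0$ the count is therefore $\beta_{hd}(0)$. For $m\ge1$, each $a\in M(h)$ contributes $\beta_{ha}(m-1)$, and $d$ contributes $\beta_{hd}(0)$ if $d\notin M(h)$. By Lemma 1 the count, which may be infinite, is $\beta_h(m)$.

Now take $n=0,1,\dots$ in turn, for as long as $\alpha_h(n)<\infty$. By (1), $\beta_h(\alpha_h(n))\ge n+1$. Hence some pair not yet used has label at most $\alpha_h(n)$. Let $X_n$ be its candidate. The first property holds by the choice of label, and the second holds because no pair is used twice. ∎

### Proof of Theorem 2

Let $\mu$ be a distribution over player 1's books at $h$. If $P(h)\ne1$, let $\mu^a$ be the law of $X^a$ for $X\sim\mu$. If $P(h)=1$, let $p_a$ be the probability that $a$ is played at $h$, whether by an entry or by the default. For $p_a>0$, let $\mu^a$ be the law of $X^a$ conditional on this event.

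Define the **span** $\mathrm{sp}_h(\mu)$ to be $0$ if $\mu$ is concentrated on the empty book, which includes the terminal case. Otherwise put
$$\mathrm{sp}_h(\mu)=\begin{cases}\sum_a\mathrm{sp}_{ha}(\mu^a)&P(h)\ne1,\\ 1+\max_{a:p_a>0}\mathrm{sp}_{ha}(\mu^a)&P(h)=1.\end{cases}$$
For a price $k>0$, put
$$G_h(\mu,k)=\min_Y\{u_h(\mu,Y)+k|Y|\}.$$
We need two lemmas.

**Lemma 3.** *If $\mu$ is an optimal strategy for player 1 under linear penalties, then $\mathrm{sp}(\mu)\le N_1$.*

**Lemma 4.** *In an aligned instance, if $m\ge\mathrm{sp}_h(\mu)$, then $W_h(m,n)\ge G_h(\mu,k)-kn$ for all $n\in\mathbb N$ and $k>0$.*

For an optimal $\mu$ and any $n$, these give
$$v_{Nash}=\min_Y\tilde u(\mu,Y)\le G(\mu,\lambda_2)\le W(N_1,n)+\lambda_2n.$$

The proof of Lemma 4 does not depend on who splits first at chance histories. We may therefore exchange the players, which gives
$$1-v_{Nash}\le1-W(m,N_2)+\lambda_1m$$
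for every $m$. The second statement of the theorem follows from $\lambda_i\lfloor\epsilon N_i\rfloor\le\epsilon$. ∎

### Proof of Lemma 3

Fix an optimal strategy $\nu$ for player 2. For $z\in Z$, let $\omega(z)$ be $u(z)$ times the expectation, under $Y\sim\nu$, of the product of the probabilities of all moves by chance and player 2 on the path from the root to $z$. For a book $X$ at $h$, let $\pi_X(h,z)$ be the product of player 1's move probabilities from $h$ to $z$. Define
$$f_h(X)=\sum_{z\in Z,\ z\ge h}\omega(z)\pi_X(h,z)-\lambda_1|X|.$$

We prove the following by backward induction. *If every nonempty book in the support of a distribution $\mu$ maximizes $f_h$, then some maximizer of $f_h$ has size at least $\mathrm{sp}_h(\mu)$.* This is trivial if $\mu$ is concentrated on the empty book, so suppose it is not.

**Case $P(h)\ne1$.** Here $f_h(X)=\sum_af_{ha}(X^a)$, so $X$ is a maximizer exactly when every $X^a$ is. The hypothesis therefore holds for each $\mu^a$. Combining the maximizers given by induction proves the claim.

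**Case $P(h)=1$.** Let $a$ attain the maximum in the definition of the span. If $\mathrm{sp}_{ha}(\mu^a)=0$, any nonempty book in the support proves the claim. Otherwise some $X$ in the support has $X(h)=a$. For every such $X$, and every book $X'$ at $ha$,
$$f_h(X)\le f_{ha}(X^a)-\lambda_1,\qquad f_h(a\cdot X')=f_{ha}(X')-\lambda_1.$$
Since $X$ maximizes $f_h$, it follows that $X^a$ maximizes $f_{ha}$. It also follows that $a\cdot X'$ maximizes $f_h$ whenever $X'$ maximizes $f_{ha}$. So the hypothesis holds for $\mu^a$, and induction gives a maximizer $X'$ with $|X'|\ge\mathrm{sp}_{ha}(\mu^a)$. The book $a\cdot X'$ proves the claim.

At the root, $f(X)=u(X,\nu)-\lambda_1|X|$, and every book in the support of an optimal $\mu$ maximizes $f$. Any maximizer $X$ satisfies
$$1-\lambda_1|X|\ge f(X)\ge f(\emptyset)\ge0,$$
so $|X|\le N_1$. ∎

### Proof of Lemma 4

We use backward induction, for all $\mu,k,m,n$ at once. At a terminal history $W_h=G_h=u(h)$.

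Suppose first that $P(h)\in\{1,c\}$, and let $p_a$ be the probability of move $a$. The sums below run over $p_a>0$. We have
$$u_h(\mu,Y)=\sum_ap_a\,u_{ha}(\mu^a,Y^a),$$
and the books $Y^a$ can be chosen independently. Hence $G_h(\mu,k)\le\sum_ap_aG_{ha}(\mu^a,k/p_a)$. For every split $(t_a)$ of $n$, it follows that
$$\sum_ap_a\Big[G_{ha}(\mu^a,k/p_a)-\frac k{p_a}t_a\Big]\ge G_h(\mu,k)-kn.\tag{2}$$
By (2) and induction, it suffices to show that player 1 can arrange for each move $a$ to occur with probability $p_a$, while keeping a budget of at least $\mathrm{sp}_{ha}(\mu^a)$ whenever it does. Player 1 may randomize to do so, since the best option is at least as good as any mixture of options.

**Case $P(h)=c$.** Player 1 chooses shares $s_a\ge\mathrm{sp}_{ha}(\mu^a)$, which is possible since $m\ge\mathrm{sp}_h(\mu)$. This choice does not depend on player 2's split.

**Case $P(h)=1$.** If $\mu$ is concentrated on the empty book, player 1 takes the default option, and every $\mu^a$ has span $0$. Otherwise $m\ge1$, and $m-1\ge\mathrm{sp}_{ha}(\mu^a)$ whenever $p_a>0$. By alignment there are two possibilities.

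- The support of $\sigma_1(h)$ lies in $M(h)$. Then every move with $p_a>0$ is on the menu, and player 1 pays one unit and draws a move from $p$.
- The support of $\sigma_1(h)$ is disjoint from $M(h)$. Player 1 draws $X\sim\mu$. If $X$ is nonempty, player 1 pays to play $X(h)$, and otherwise takes the default option. A default move $a$ arises only from the empty book, so $\mu^a$ has span $0$.

**Case $P(h)=2$.** Player 1 chooses shares $s_a\ge\mathrm{sp}_{ha}(\mu^a)$. Suppose player 2 pays to play $a\in M(h)$. Considering the books $a\cdot Y'$ shows that $G_h(\mu,k)\le k+G_{ha}(\mu^a,k)$. By induction,
$$W_{ha}(s_a,n-1)\ge G_{ha}(\mu^a,k)-k(n-1)\ge G_h(\mu,k)-kn.$$
Suppose instead that player 2 takes the default option. Since utilities lie in $[0,1]$, we have $G_{ha}(\mu^a,1)=u_{ha}(\mu^a,\emptyset)$. Induction at price $1$ gives
$$\sum_a\sigma_2(h)(a)\,W_{ha}(s_a,0)\ge u_h(\mu,\emptyset)\ge G_h(\mu,k)\ge G_h(\mu,k)-kn.\qquad∎$$

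### Proof of Theorem 3

Since $B_1\le1/\lambda_1$, the end of a main line is never reached from the budgets in Theorem 1. We may therefore compute $W$ as if the main lines were unending. The splitting game remains finite, because each move along a main line spends a unit, and (1) and Lemma 1 still hold.

Let $R_h$ be the resistance of the network below a history $h$ of the opening tree. We show by induction that $\alpha_h(n)=R_hn+O(1)$. By (1), this is equivalent to $\beta_h(m)=m/R_h+O(1)$.

Consider the start of a round on a main line, with budgets $(m,n)$. To avoid losing, player 2 must place $r_2-1$ units on player 1's default, and player 1 must then pay one unit to move. Next, player 1 must place $r_1-1$ units on player 2's default, and player 2 must pay one unit to move. So if $m\ge r_1$ and $n\ge r_2$, the winner is the winner from the next round with budgets $(m-r_1,n-r_2)$. If only one player can afford the round, that player wins. It follows that at a leaf $h$,
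$$r_1\lfloor n/r_2\rfloor\le\alpha_h(n)\le r_1\big(\lfloor n/r_2\rfloor+1\big),$$
which proves the claim there.

At an internal history the default term of Lemma 1 is zero. If $P(h)=2$, the lemma gives $\alpha_h(n)=n\sum_aR_{ha}+O(1)$, which is the series law. If $P(h)=1$, it gives $\beta_h(m)=m\sum_a1/R_{ha}+O(1)$, which is the parallel law.

Finally, write $B_2=\lfloor U/\lambda_2\rfloor$ with $U$ uniform on $[0,1]$, and put $x=R\lambda_1/\lambda_2$. Then $\lambda_1\alpha(B_2)=xU+O(\lambda_1)$, and Theorem 1 gives
$$v_{Nash}=\mathbb E[(1-xU)_+]+O(\lambda_1)=\varphi(x)+O(\lambda_1).\qquad∎$$

### Proof of Theorem 4

As before, we may treat the opening as unending. By symmetry, the function $\beta_h$ at a history of player 2 equals the function $\alpha$ at the root. Lemma 1 and (1) therefore give, at the root,
$$\beta(0)=0,\qquad\beta(m)=b\,\alpha(m-1)\quad(m\ge1),\qquad\alpha(n)=\min\{m:\beta(m)>n\}.$$

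Let $\kappa(x)$ be the largest $K_e\le x$, and note that $K_{e+1}=b(K_e+1)$. We claim that $\alpha(n)=\kappa(n)+1$, and use induction on $e$, where $K_e\le n<K_{e+1}$. For $1\le m\le K_e$, the induction hypothesis gives
$$\beta(m)\le b(K_{e-1}+1)=K_e\le n.$$
Together with $\beta(0)=0$, this shows $\alpha(n)\ge K_e+1$ throughout the range, and in particular at $n=K_e$. Hence
$$\beta(K_e+1)=b\,\alpha(K_e)\ge K_{e+1}>n,$$
so $\alpha(n)\le K_e+1$. This proves the claim.

Put $J=\int_0^{1/\lambda}\kappa(x)\,dx$. Since $\lambda\kappa(B_2)\le1$, Theorem 1 gives
$$1-\lambda^2J-\lambda\le v_{Nash}\le1-\lambda^2J.$$
Summing the identity $K_{e+1}^2-K_e^2=(K_{e+1}-K_e)\big((b+1)K_e+b\big)$ over $e<d$ shows that
$$\sum_{e<d}K_e(K_{e+1}-K_e)=\frac{K_d^2-bK_d}{b+1}.$$
Adding the contribution $(t-1)K_d^2$ of the interval $[K_d,tK_d]$, we get
$$\lambda^2J=\frac1t-\frac b{(b+1)t^2}-\frac{b\lambda^2K_d}{b+1}.$$
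The last fraction lies in $[0,\lambda]$, which proves the stated bound.

For each $d$, the parameter $t$ runs over $[1,b+b/K_d)$. The limit points are therefore the values of $1-1/t+b/((b+1)t^2)$ on $[1,b]$. This function equals $b/(b+1)$ at both endpoints. Its only critical point is $t=2b/(b+1)$, where it equals $(3b-1)/(4b)$. ∎
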